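# Capacity limits set the communication cost of uniform exponential stability in distributed resource allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how many real signals a connected undirected network of $n$ agents must exchange to allocate a single resource under smooth, strongly convex costs. The dynamics are required to be time-invariant, globally Lipschitz, and globally exponentially stable with constants independent of the loads and of the linear cost coefficients. Under nonnegativity constraints alone, four signals per link suffice. With upper capacity limits, any such dynamics, whatever their structure and state dimension, must send across each cut at least as many signals as there are capacity-limited agents on the side that has fewer of them. If all agents are limited, the number of signals on some link is thus at least the reciprocal of the Cheeger constant, which grows linearly with $n$ on a ring. A construction based on the primal-dual Laplacian gradient flow then determines the least number of signals per link within a constant factor on trees and within a factor $O(\log^2 n)$ on every graph.**

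## I. Introduction

In resource allocation, a group of agents has to meet a total demand at the least cost. Economic dispatch is the standard instance: each generator knows its own price and load, and it can talk only to its neighbors. Since prices and loads keep changing, a convergence guarantee is most useful when it holds for all of their values.

We consider the problem

$$\begin{array}{ll} \underset{x}{\text{minimize}} & f(x)=\sum_{i=1}^n f_i(x_i) \\ \text{subject to} & \mathbb{1}^T x = b,\quad 0\le x_i\le u_i,\ \ i=1,\ldots,n \end{array} \tag{1}$$

where each $f_i$ is smooth and strongly convex and $u_i\in(0,\infty]$. The centralized projected gradient flow solves (1) at an exponential rate that depends only on the curvature of $f$. Without the local constraints, distributed methods attain rates that depend only on the curvature and the graph [2]–[4]. We ask whether a distributed flow can offer such a guarantee in the presence of the constraints.

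Earlier work falls into two groups. The first analyzes particular algorithms. For nonnegativity constraints, Ding and Jovanović [1] introduced a primal-dual Laplacian gradient flow and proved global asymptotic stability. They left exponential convergence, robustness, and more general constraints open. Global exponential stability of related flows is known under a rank condition [5]–[7] that the constraints in (1) violate. Without it, semi-global exponential stability has been established, and examples show that the global property can fail for these flows [8], [9]. Dual descent with a coordinator has a data-independent linear rate if the agents' ranges of marginal cost form a single interval and the price starts in it [10]. These results leave open whether a better designed flow could work for all data.

The second group treats classes of algorithms. Agent-specific nonsmooth terms preclude linear convergence of proximal gradient methods on problems whose dimension grows with the accuracy [11]. That argument does not apply to the scalar allocations in (1). In economics, Mount and Reiter [12] studied the dimension of the messages needed to verify an allocation, and [13], [14] showed that stability can require more information than prices provide. The latter results concern economies with several commodities, in which price adjustment can be unstable. In (1) price adjustment converges, and the difficulty lies in uniformity.

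Let $J=\{i: u_i<\infty\}$ be the set of *capped* agents. For a nonempty proper subset $A$ of the agents, let $\partial A$ be the set of links leaving $A$, and define

$$r(A)=\min\{|A\cap J|,\,|J\setminus A|\},\qquad \chi=\max_A\frac{r(A)}{|\partial A|}. \tag{2}$$

Our main result is that a time-invariant, globally Lipschitz distributed flow can be globally exponentially stable, uniformly in prices and loads, only if it sends at least $r(A)$ signals across every cut $\partial A$. Hence no fixed number of signals per link works on all networks, even for costs $x_i^2/2+p_ix_i$ on $[0,1]$. Conversely, we construct such a flow with $O(\chi\log^2n+\log n)$ signals per link, and with four for the problem studied in [1].

Section II defines distributed flows and uniform stability. Section III proves the lower bound, and Section IV gives the construction. Section V applies both to the dispatch network of [1], and Section VI discusses their scope.

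## II. Problem formulation and background

This section specifies the data, recalls the dynamics of [1], and defines the class of algorithms.

The network is a connected undirected graph $G$ with $n\ge2$ nodes, incidence matrix $B$, and Laplacian $L=BB^T$. The smallest positive eigenvalue of $L$ is $\lambda_2$. Norms are Euclidean unless indicated, and $[t]_+=\max\{t,0\}$.

*Assumption 1:* The costs are $f_i(x_i)=\varphi_i(x_i)+p_ix_i$, where $\varphi_i:\mathbb R\to\mathbb R$ is $m$-strongly convex, $\varphi_i'$ is $\ell$-Lipschitz, and $\varphi_i'(0)=0$. The demand is $b=\mathbb 1^Td$.

The graph, the functions $\varphi_i$, and the capacities are fixed and may be known to all agents. The price and load $\theta_i=(p_i,d_i)$ are known only to agent $i$. The set of admissible data is

$$\Theta=\{(p,d):\ p\in\mathbb R^n,\ d\ge0,\ \mathbb 1^Td\le\mathbb 1^Tu\},$$

and $x^\star(\theta)$ denotes the solution of (1).

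For a proper closed convex function $g=\sum_ig_i(x_i)$ and $\mu>0$, the Moreau envelope has gradient $\nabla M_{\mu g}(v)=(v-\mathbf{prox}_{\mu g}(v))/\mu$. The dynamics of [1] are

$$\begin{aligned}\dot x&=-L\,(\nabla f(x)+\nabla M_{\mu g}(x+\mu y))\\ \dot y&=\mu\,(\nabla M_{\mu g}(x+\mu y)-y)\end{aligned} \tag{3}$$

with $\mathbb 1^Tx(0)=b$ and with $g$ the indicator function of the local constraints.

*Definition 1:* A *distributed flow* gives each agent a state $s_i$ of arbitrary finite dimension and specifies a finite ordered list of scalar signals. Each signal travels along one link in one direction. Its value is a function of the sender's state, the sender's data, and the earlier signals on the list that the sender receives. The derivative $\dot s_i$ and the allocation $x_i$ are functions of $s_i$, $\theta_i$, and the signals that agent $i$ receives. All these functions are time-invariant and globally Lipschitz. The *width* is the largest number of signals on a link, counting both directions.

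Eliminating the signals gives

$$\dot s=F(s,\theta),\qquad x=X(s,\theta). \tag{4}$$

A conserved sum can be represented by link variables. For example, write $x=d+B\sigma$ in (3), with $\dot\sigma=-B^T(\nabla f+\nabla M_{\mu g})$. One endpoint of each link stores and transmits the corresponding entry of $\sigma$. The other endpoint returns its entry of $\nabla f+\nabla M_{\mu g}$. Thus (3) has width two.

*Definition 2:* A flow is *exact* if, for every $\theta\in\Theta$, the set $E(\theta)=\{s:F(s,\theta)=0\}$ is nonempty and $X(s,\theta)=x^\star(\theta)$ on it. An exact flow is *uniformly exponentially stable* if there are $C\ge1$ and $\rho>0$ such that

$$\operatorname{dist}(s(t),E(\theta))\le Ce^{-\rho t}\operatorname{dist}(s(0),E(\theta)) \tag{5}$$

for all $\theta\in\Theta$, all $s(0)$, and all $t\ge0$.

The constants in (5) may depend in any way on the graph, the functions $\varphi_i$, and the capacities.

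## III. A lower bound for all distributed flows

In this section, we fix a flow and a set $A$ with $r=r(A)\ge1$. We write $Y(s,\theta)\in\mathbb R^k$ for the vector of signals on $\partial A$ and show that uniform stability requires $k\ge r$.

The idea is that a bounded change of load can make any one of $r$ price comparisons decisive. Under (5), such a change moves the equilibrium signals by a bounded amount only. The signals must therefore describe all $r$ prices before the change occurs.

### A. Splicing and an error bound

Given two vectors $v,v'$ whose blocks are indexed by the agents, let $v|v'$ take its blocks from $v$ on $A$ and from $v'$ elsewhere. The first lemma is a Lipschitz form of the rectangle property in communication complexity [15].

*Lemma 1:* There is $K\ge1$ such that $F$, $X$, and $Y$ are $K$-Lipschitz in each argument and

$$\big\|F(s|s',\theta|\theta')-F(s,\theta)|F(s',\theta')\big\|\le K\,\|Y(s,\theta)-Y(s',\theta')\|. \tag{6}$$

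The same inequality holds with $X$ in place of $F$.

*Proof:* The three maps are finite compositions of Lipschitz functions. Let $\varepsilon=\|Y(s,\theta)-Y(s',\theta')\|$, and evaluate the signals at $(s|s',\theta|\theta')$ in their listed order. We claim that a signal sent from $A$ is within $O(\varepsilon)$ of its value at $(s,\theta)$, and that any other signal is within $O(\varepsilon)$ of its value at $(s',\theta')$.

The sender has the same state and data as in its reference configuration. By induction, the earlier signals it receives are within $O(\varepsilon)$ of their values in that configuration, since a signal that crosses the cut contributes at most an additional $\varepsilon$. This proves the claim. The same reasoning applies to $\dot s_i$ and $x_i$. ■

*Lemma 2:* Fix $\theta\in\Theta$. If every solution of an exact flow satisfies $\operatorname{dist}(s(T),E(\theta))\le\frac12\operatorname{dist}(s(0),E(\theta))$, then

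$$\operatorname{dist}(s,E(\theta))\le\Gamma\,\|F(s,\theta)\|\quad\text{for all } s, \tag{7}$$

with $\Gamma=2e^{KT}$.

*Proof:* The triangle inequality gives $\operatorname{dist}(s(0),E(\theta))\le2\|s(T)-s(0)\|$. Grönwall's inequality gives $\|s(T)-s(0)\|\le e^{KT}\|F(s(0),\theta)\|$. ■

### B. A family of dispatch problems

Let $\underline u$ and $\bar u$ be the smallest and largest finite capacities. Form $r$ disjoint pairs $(i_h,i_h')$ with $i_h\in A\cap J$ and $i_h'\in J\setminus A$. Fix an integer $N\ge1$. For $q,q'\in\{0,\ldots,N-1\}^r$ and $j\in\{1,\ldots,r\}$, define $\theta(q,q',j)\in\Theta$ as follows. The prices are

$$p_{i_h}=\ell\bar u\,((h-1)N+q_h),\qquad p_{i_h'}=\ell\bar u\,((h-1)N+q_h'),$$

and all unpaired agents have price $\ell\bar u\,rN$. The loads are $d=(b_j/n)\mathbb 1$, where

$$b_j=\underline u+\sum_{h<j}(u_{i_h}+u_{i_h'}).$$

Write $\theta^{q,j}=\theta(q,q,j)$, so that $\theta^{q,j}|\theta^{q',j}=\theta(q,q',j)$. With $D=\sqrt n\,(1+\ell)\bar u$, we have

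$$\|\theta^{q,1}-\theta^{0,1}\|\le DN,\qquad \|\theta^{q,j}-\theta^{q,1}\|\le D. \tag{8}$$

*Lemma 3:* The solution for the data $\theta(q,q',j)$ satisfies $x^\star_{i_j}+x^\star_{i_j'}=\underline u$. If $q_j\ne q_j'$, the cheaper agent of this pair receives all of $\underline u$.

*Proof:* Suppose that $i\in J$, $p_{i'}\ge p_i+\ell\bar u$, and $x^\star_{i'}>0$. Then $f_i'(x_i^\star)\le p_i+\ell\bar u<f_{i'}'(x^\star_{i'})$, so optimality forces $x_i^\star=u_i$.

If a later pair or an unpaired agent received a positive amount, the first $j$ pairs would therefore be at capacity, which exceeds $b_j$. Hence pair $j$ receives at least $\underline u$. It follows that all earlier pairs are at capacity and that pair $j$ receives exactly $\underline u$. If $q_j\neq q_j'$ and the dearer member received a positive amount, the cheaper one would be at capacity and their sum would exceed $\underline u$. ■

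### C. The cut bound

*Theorem 4:* Let Assumption 1 hold. A uniformly exponentially stable distributed flow sends at least $r(A)$ signals across every cut $\partial A$.

More precisely, let an exact flow send $k<r$ signals across $\partial A$, and let (7) hold for all $\theta\in\Theta$ with $p\in[0,R]^n$. Then

$$\left\lfloor\frac{R}{r\ell\bar u}\right\rfloor\le Z^{\,kr/(r-k)}, \tag{9}$$

where $Z=11\,n(1+\ell)H^2\,\bar u/\underline u$ and $H=K(1+\Gamma K)$.

*Proof:* By Lemma 2 with $T=\rho^{-1}\ln(2C)$, property (5) gives a single $\Gamma$ for all $R$. It is thus enough to prove (9). Let $N$ be its left-hand side, and assume $N\geq1$. All prices in Section III-B then lie in $[0,R]$.

*Step 1: choice of equilibria.* Let $\theta,\theta'$ have prices in $[0,R]$, and let $s\in E(\theta)$. Since $\|F(s,\theta')\|\le K\|\theta-\theta'\|$, (7) gives $s'\in E(\theta')$ with $\|s-s'\|\le\Gamma K\|\theta-\theta'\|$. Consequently,

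$$\|Y(s,\theta)-Y(s',\theta')\|\le H\|\theta-\theta'\|.$$

Start from any $s^{0,1}\in E(\theta^{0,1})$. Use this observation to choose $s^{q,1}\in E(\theta^{q,1})$ from $s^{0,1}$, and then $s^{q,j}\in E(\theta^{q,j})$ from $s^{q,1}$. By (8), the vectors $Y^{q,j}=Y(s^{q,j},\theta^{q,j})$ satisfy

$$\|Y^{q,1}-Y^{0,1}\|\le HDN,\qquad\|Y^{q,j}-Y^{q,1}\|\le HD.$$

*Step 2: separation.* We show that

$$q_j\ne q_j'\quad\Longrightarrow\quad\|Y^{q,j}-Y^{q',j}\|\ge\frac{\underline u}{2H}. \tag{10}$$

Assume $q_j<q_j'$, and let $\varepsilon$ be the norm in (10). By (6), the vector field at $s^{q,j}|s^{q',j}$ with data $\theta(q,q',j)$ has norm at most $K\varepsilon$. By (7) and exactness, the allocation at this state is within $\Gamma K^2\varepsilon$ of $x^\star(\theta(q,q',j))$. Lemma 1 for $X$ then gives

$$\big\|x^\star(\theta(q,q',j))-x^\star(\theta^{q,j})|x^\star(\theta^{q',j})\big\|\le H\varepsilon.$$

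Taking component $i_j$ and using Lemma 3, we obtain $x^\star_{i_j}(\theta^{q,j})\ge\underline u-H\varepsilon$.

In the opposite splice $\theta(q',q,j)$, agent $i_j'$ is the cheaper one. The same argument gives $x^\star_{i_j'}(\theta^{q,j})\ge\underline u-H\varepsilon$. These two allocations sum to $\underline u$ by Lemma 3, which proves (10).

*Step 3: counting.* Associate with $q$ the vector

$$\big(Y^{q,1}-Y^{0,1},\ Y^{q,2}-Y^{q,1},\ \ldots,\ Y^{q,r}-Y^{q,1}\big)\in\mathbb R^{kr}.$$

Divide the range of each coordinate into intervals of length at most $\eta=\underline u/(5H\sqrt n)$. By Step 1, each of the first $k$ coordinates needs at most $NZ$ intervals, and every other coordinate needs at most $Z$. This produces at most $N^kZ^{kr}$ cells.

If $q$ and $q'$ fall in the same cell, then for every $j$,

$$\|Y^{q,j}-Y^{q',j}\|\le2\eta\sqrt k<\frac{\underline u}{2H}.$$

By (10), $q=q'$. Thus $N^r\le N^kZ^{kr}$, which is (9). ■

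Since (9) uses only the error bound (7), it has three further consequences.

*Remark 1 (bounded prices):* Let $1\le k<r$. By Lemma 2, a halving time $T$ that is valid for all admissible loads and all prices in $[0,R]$ satisfies

$$T\ge\frac1{2K}\Big(\frac1k-\frac1r\Big)\ln\frac R{\bar u}-O(1),$$

where the last term depends only on $n$, $\ell$, $K$, and $\bar u/\underline u$. Small capacities therefore have the same effect as a large price range.

*Remark 2 (robustness):* Every state $s$ is an equilibrium of (4) under the constant additive disturbance $-F(s,\theta)$. An exact flow with $k<r$ thus has no data-independent linear gain from such disturbances to the steady-state distance from $E(\theta)$.

*Remark 3 (discrete time):* Consider $T$ rounds of a globally Lipschitz distributed iteration that sends $k$ numbers across $\partial A$ per round. The rounds may differ from one another. Suppose that, for every $\theta\in\Theta$, their composition $\Phi$ has fixed points, all of which give the optimal allocation, and that $\Phi$ halves the distance to its fixed-point set. Then $F=\Phi-s$ defines an exact flow with $kT$ signals on the cut and $\Gamma=2$. Hence $kT\ge r$.

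### D. Deadlines for load following

Theorem 4 concerns the full state. The same bound follows from a deadline on the allocation alone, provided that the steady-state signals grow at most linearly with the data.

*Theorem 5:* Let Assumption 1 hold, and let a distributed flow have the following properties for some $T,\delta,c>0$.

(i) If $(p,d),(p,d')\in\Theta$ with $d,d'\in[0,\bar u]^n$ and $\|F(s,(p,d))\|\le\delta$, then the solution that starts at $s$ with data $(p,d')$ satisfies $\|x(T)-x^\star(p,d')\|_\infty\le\underline u/5$.

(ii) Every $\theta\in\Theta$ has an equilibrium $s$ with $\|Y(s,\theta)\|\le c\,(1+\|\theta\|)$.

Then $k\ge r$.

*Proof:* For each $q$, use (ii) to choose $s^q\in E(\theta^{q,1})$ with cut signals of size $O(N)$. Let $s^{q,j}(t)$ be the solution from $s^q$ with data $\theta^{q,j}$, and let $Y^{q,j}(t)$ and $x^{q,j}(t)$ be its cut signals and allocation. Note that $Y^{q,1}$ is constant in time.

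By (8), $\|\dot s^{q,j}(t)\|\le KDe^{Kt}$. The functions $Y^{q,j}(\cdot)-Y^{q,1}$ are therefore bounded and Lipschitz on $[0,T]$, uniformly in $q$ and $N$. Fix $\eta\in(0,\delta/K]$. By the Arzelà–Ascoli theorem, the vectors $q$ can be divided into $O(N^k)$ classes such that, within each class, $\|Y^{q,j}(t)-Y^{q',j}(t)\|\le\eta$ for all $j$ and all $t\le T$.

If $k<r$ and $N$ is large, some class contains $q$ and $q'$ with $q_j<q_j'$ for some $j$. By (6), the state $s^q|s^{q'}$ satisfies the hypothesis of (i) for the data $\theta(q,q',1)$. Also by (6), the curve $s^{q,j}(t)|s^{q',j}(t)$ solves (4) for the data $\theta(q,q',j)$ up to an error $K\eta$. It therefore stays within $\eta e^{KT}$ of the true solution from $s^q|s^{q'}$. Property (i) and Lemmas 1 and 3 yield

$$x^{q,j}_{i_j}(T)\ge\tfrac45\underline u-K\eta\,(1+e^{KT}).$$

The opposite splice gives the same bound for $x^{q,j}_{i_j'}(T)$. However, (i) applied to $s^q$ bounds the sum of these two allocations by $\frac75\underline u$. This is a contradiction for small $\eta$. ■

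## IV. Laplacian gradient flow dynamics with closed price gaps

We now construct a uniformly stable flow. We show that (3) has a uniform rate when total supply responds to every change of price. We then replace (1) by an equivalent problem with this property and compute the replacement in the network.

### A. A Lyapunov estimate

The supply of agent $i$ at price $\lambda$ is

$$S_i(\lambda)=\operatorname*{argmin}_{t}\ \big(f_i(t)+g_i(t)-\lambda t\big).$$

It is nondecreasing and $1/m$-Lipschitz. Suppose that $S=\sum_iS_i$ satisfies

$$S(\lambda')-S(\lambda)\ge(\lambda'-\lambda)/\ell\quad\text{for all }\lambda'>\lambda. \tag{11}$$

Then $S(\bar\lambda)=b$ has a unique solution. The vectors given by $\bar x_i=S_i(\bar\lambda)$ and $\bar y=\bar\lambda\mathbb 1-\nabla f(\bar x)\in\partial g(\bar x)$ form an equilibrium of (3). Write $\tilde x=x-\bar x$ and $\tilde y=y-\bar y$. We add a cross term, in the manner of [6], [7], to the Lyapunov function of [1].

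*Lemma 6:* Under Assumption 1 and (11), there is a positive definite quadratic form $\mathcal V(\tilde x,\tilde y)$ on $\mathbb 1^\perp\times\mathbb R^n$, depending only on $G,m,\ell,\mu$, such that $\dot{\mathcal V}\le-2\rho\mathcal V$ along (3). Here $\rho=c\min\{1,\lambda_2\}/n$, and $c\in(0,1/4]$ depends only on $m,\ell,\mu$.

*Proof:* Below, $c_1,c_2,c_3\ge1$ depend only on $m,\ell,\mu$. Let $\nu=\min\{1,\lambda_2\}$, $P=I-\mathbb 1\mathbb 1^T/n$, and $\Delta(x)=\nabla f(x)-\nabla f(\bar x)$. Set

$$z=\mathbf{prox}_{\mu g}(x+\mu y),\qquad w=\nabla M_{\mu g}(x+\mu y)\in\partial g(z),\qquad e=x-z.$$

Then $\tilde z:=z-\bar x=\tilde x-e$ and $\tilde w:=w-\bar y=\tilde y+e/\mu$. Monotonicity of $\partial g$ gives $\tilde z^T\tilde w\ge0$. The dynamics read $\dot{\tilde x}=-L(\Delta(x)+\tilde w)$ and $\dot{\tilde y}=e$.

For $V=\frac12\tilde x^TL^\dagger\tilde x+\frac12\|\tilde y\|^2$, we obtain

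$$\dot V=-\tilde x^T\Delta(x)-\tilde z^T\tilde w-\|e\|^2/\mu\le-Q,$$

where $Q=m\|\tilde x\|^2+\tilde z^T\tilde w+\|e\|^2/\mu$. For $W=\tilde y^TL^\dagger\tilde x$, Young's inequality gives

$$\dot W=e^TL^\dagger\tilde x-(P\tilde y)^T(\Delta(x)+e/\mu)-\|P\tilde y\|^2\le\frac{c_1}\nu Q-\frac12\|P\tilde y\|^2.$$

Let $\epsilon=\nu/(2c_1)$ and $\mathcal V=V+\epsilon W$. Since $|W|\le V/\sqrt\nu$, we have $V/2\le\mathcal V\le3V/2$ and

$$\dot{\mathcal V}\le-\tfrac12\big(Q+\epsilon\|P\tilde y\|^2\big). \tag{12}$$

It remains to bound the mean $\tau=\mathbb 1^T\tilde y/n$. Let $\pi=\nabla f(z)+w$, so that $S_i(\pi_i)=z_i$, and let

$$\zeta=\pi-(\bar\lambda+\tau)\mathbb 1=\Delta(z)+P\tilde y+e/\mu.$$

The function $I_i(\lambda)=\int_{\bar\lambda}^\lambda(S_i(t)-\bar x_i)\,dt$ is convex, its derivative is $1/m$-Lipschitz, and $I_i'(\pi_i)=\tilde z_i$. Therefore,

$$I_i(\bar\lambda+\tau)\le I_i(\pi_i)-\tilde z_i\zeta_i+\frac{\zeta_i^2}{2m},\qquad I_i(\pi_i)\le\tilde z_i(\pi_i-\bar\lambda).$$

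Summing over $i$ and using (11),

$$\frac{\tau^2}{2\ell}\le\tilde z^T(\Delta(z)+\tilde w)-\tilde z^T\zeta+\frac{\|\zeta\|^2}{2m}\le c_2\big(Q+\|P\tilde y\|^2\big).$$

Since $\|\tilde y\|^2=\|P\tilde y\|^2+n\tau^2$ and $\tilde x^TL^\dagger\tilde x\le Q/(m\nu)$, it follows that $\mathcal V\le c_3(n/\nu)(Q+\epsilon\|P\tilde y\|^2)$. Together with (12), this proves the lemma with $c=1/(4c_3)$. ■

### B. Closing the price gaps

In (1), agent $i$ responds only to prices in $[p_i,\beta_i]$, where $\beta_i=f_i'(u_i)$ for $i\in J$ and $\beta_i=\infty$ otherwise. Total supply is flat outside the union $U$ of these intervals, so (11) fails. To remove the flat parts, define

$$\Psi(t)=\operatorname{length}\big(U\cap(-\infty,t]\big),\qquad a_i=\Psi(p_i),\qquad\omega=\Psi(\infty).$$

If all agents are capped, then $\omega<\infty$, and we set $\gamma_i=\omega-\Psi(\beta_i)=\omega-a_i-\varphi_i'(u_i)$. Otherwise we set $\gamma_i=\infty$ for all $i$. Let

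$$\hat f_i(t)=\varphi_i(t)+a_it,\qquad\hat g_i(t)=a_i[-t]_++\gamma_i[t-u_i]_+, \tag{13}$$

with the convention $\infty\cdot0=0$. Exact penalties are a known device in distributed dispatch [16]. The weights in (13) are chosen to enforce (11).

*Lemma 7:* Under Assumption 1, for every $\theta\in\Theta$, the pair $(\hat f,\hat g)$ satisfies (11), and its equilibrium allocation is $\bar x=x^\star(\theta)$.

*Proof:* The subdifferential of $\hat f_i+\hat g_i$ equals $\varphi_i'(t)$ for $t<0$, the interval $[0,a_i]$ at $t=0$, and $\varphi_i'(t)+a_i$ for $0<t<u_i$. For $i\in J$, it equals $[\Psi(\beta_i),\omega]\cap\mathbb R$ at $t=u_i$. If $\omega<\infty$, it equals $\varphi_i'(t)-\varphi_i'(u_i)+\omega$ for $t>u_i$.

Its inverse $\hat S_i$ thus has slope at least $1/\ell$ on $(-\infty,0]$, on $\Psi([p_i,\beta_i])$, and on $[\omega,\infty)$ when $\omega$ is finite. As $i$ varies, these intervals cover $\mathbb R$, because $\Psi(U)=\Psi(\mathbb R)$. This proves (11).

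The same description shows that $\hat S_i(\Psi(\lambda))$ equals $0$ for $\lambda\le p_i$, equals $(f_i')^{-1}(\lambda)$ for $p_i\le\lambda\le\beta_i$, and equals $u_i$ for $\lambda\ge\beta_i$. Hence it minimizes $f_i(t)-\lambda t$ over $[0,u_i]$. If $\lambda$ is an optimal multiplier of (1), then $\hat S_i(\Psi(\lambda))=x_i^\star$ for all $i$, and these values sum to $b$. ■

### C. Computing the new prices in the network

A *circuit* is an acyclic collection of scalar gates, each located at an agent. A gate performs a copy, addition, subtraction, minimum, or maximum. Its arguments are constants, local inputs, or gates at the same or a neighboring agent. The inputs of agent $i$ are $p_i$ and, if $i\in J$, $\beta_i=p_i+\varphi_i'(u_i)$.

We use two classical results.

- A fixed network of $O(N\log N)$ comparators sorts $N$ numbers [17].
- For any set $J$ of terminals in $G$, one unit of fractional flow can be routed simultaneously between every two terminals so that each link carries at most $O(\log n)\max_A|A\cap J||J\setminus A|/|\partial A|$. This is the product multicommodity flow theorem of [18]. By (2), the bound is $O(|J|\,\chi\log n)$.

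*Lemma 8:* There is a circuit, depending only on $G$ and $J$, that delivers $a_i$ to each agent $i$, together with $\omega$ when it is finite. It can be chosen so that the number of values crossing a link is at most

(a) $2$, if $J=\emptyset$;

(b) $3r(A)+3$, if $G$ is a tree and the link is $\partial A$;

(c) $O(\chi\log^2n+\log n)$ in general.

*Proof:* *Uncapped agents.* If there are any, compute $p_0=\min_{i\notin J}p_i$ along a spanning tree and broadcast it. This uses two values per tree link. Otherwise omit this step and read $p_0=\infty$ below. Let $\Psi_0$ and $\omega_0$ be defined like $\Psi$ and $\omega$ for the bounded intervals

$$[\alpha_i,\beta_i^0]=[\min\{p_i,p_0\},\,\min\{\beta_i,p_0\}],\qquad i\in J.$$

Then $\Psi(t)=\Psi_0(\min\{t,p_0\})+[t-p_0]_+$. Hence $a_i=\Psi_0(\alpha_i)+[p_i-p_0]_+$ for $i\in J$, and $a_i=\omega_0+p_i-p_0$ for $i\notin J$.

If $J=\emptyset$, then $\omega_0=0$ and (a) follows. Otherwise it suffices to deliver $\Psi_0(\alpha_i)$ to each $i\in J$ and to broadcast $\omega_0$. The broadcast uses one more value per tree link.

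*Sorting.* Sort the left and right endpoints separately, obtaining $\alpha_{(1)}\le\cdots\le\alpha_{(|J|)}$ and $\beta^0_{(1)}\le\cdots\le\beta^0_{(|J|)}$. Put $\alpha_{(|J|+1)}=\infty$. For $\alpha_{(j)}<t<\alpha_{(j+1)}$, exactly $j$ intervals begin before $t$. The point $t$ is covered precisely when fewer than $j$ intervals end before it, that is, when $t\le\beta^0_{(j)}$. Since $\beta^0_{(j)}\ge\alpha_{(j)}$,

$$\Psi_0(\alpha_{(j+1)})=\Psi_0(\alpha_{(j)})+\min\{\beta^0_{(j)},\alpha_{(j+1)}\}-\alpha_{(j)}.$$

Starting from $\Psi_0(\alpha_{(1)})=0$, this recursion gives the required values in sorted order, and it ends with $\omega_0$.

*Unsorting.* The sorting permutation is discontinuous in the prices, but the values can be returned without it. Consider a comparator with inputs $v,v'$, and suppose that $\psi_-=\Psi_0(\min\{v,v'\})$ and $\psi_+=\Psi_0(\max\{v,v'\})$ are known. Since $\Psi_0$ is nondecreasing and $1$-Lipschitz,

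$$\Psi_0(v)=\min\{\psi_+,\ \psi_-+[v-v']_+\},$$

and symmetrically for $v'$. Applying this identity backward through the sorting network gives every $\Psi_0(\alpha_i)$. The whole computation has $O(|J|\log n)$ gates of bounded fan-in and fan-out.

*Placement.* On a tree, place these gates at a node whose removal leaves at most $|J|/2$ capped agents in each component. Each capped agent sends two values to this node and receives one, which proves (b).

On a general graph, spread the gates evenly over $J$. Each agent is then an endpoint of $O(\log n)$ wires. As in [19], route each wire independently through a uniformly random member of $J$, sampling both legs from a path decomposition of the fractional flow above. Each pair of terminals is used $O(\log n/|J|)$ times in expectation, so the expected load of a link is $O(\chi\log^2n)$. A wire uses a link at most twice. The Chernoff bound and a union bound over the links therefore give a routing with all loads $O(\chi\log^2n+\log n)$. Copy gates along the routes complete the circuit. ■

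### D. Uniform exponential stability

Give each gate $v$ a state $\xi_v$. Let $\mathcal G_v(\xi,p)$ be its operation applied to its local inputs and to the current states of its argument gates. Let $\hat a_i$ and $\hat\omega_i$ be the states of the output gates at agent $i$. Put $\hat\gamma_i=\hat\omega_i-\hat a_i-\varphi_i'(u_i)$ if all agents are capped, and $\hat\gamma_i=\infty$ otherwise. The proposed dynamics are

$$\begin{aligned}x&=d+B\sigma\\ \dot\sigma&=-B^T(\nabla\varphi(x)+\hat a+w)\\ \dot y&=\mu\,(w-y)\\ \dot\xi_v&=-\xi_v+\mathcal G_v(\xi,p).\end{aligned} \tag{14}$$

Here $\varphi(x)=\sum_i\varphi_i(x_i)$ and, with $\Pi_i$ the projection onto $[0,u_i]$,

$$w_i=\max\Big\{-\hat a_i,\ \min\Big\{\hat\gamma_i,\ \frac{x_i+\mu y_i-\Pi_i(x_i+\mu y_i)}\mu\Big\}\Big\}.$$

*Theorem 9:* Let Assumption 1 hold and let $\mu>0$. Then (14) is an exact distributed flow with $\mathbb 1^Tx(t)=b$ for all $t$. It is uniformly exponentially stable, with $\rho=c(m,\ell,\mu)\min\{1,\lambda_2\}/n$ and with $C$ depending only on $G,J,m,\ell,\mu$. Each link carries two signals in addition to those in Lemma 8.

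*Proof:* All maps in (14) are globally Lipschitz in the states and the data. The link variables use two signals per link, as in Section II, and $\mathbb 1^TB=0$ gives $\mathbb 1^Tx=b$.

The gate equations have a unique equilibrium $\bar\xi$, namely the values computed by the circuit. Each error $\tilde\xi_v=\xi_v-\bar\xi_v$ decays at unit rate and is driven, through a Lipschitz map, only by the errors of earlier gates. Induction over the gates gives

$$\|\tilde\xi(t)\|\le C_1e^{-t/2}\|\tilde\xi(0)\|,$$

where $C_1$ depends only on the circuit.

When $\xi=\bar\xi$, we have $w=\nabla M_{\mu\hat g}(x+\mu y)$, and $(x,y)$ obeys (3) for the pair (13). By Lemmas 6 and 7, this system has a unique equilibrium $(x^\star(\theta),\bar y)$ with $\mathbb 1^Tx=b$. Hence

$$E(\theta)=\{(\sigma,y,\xi):\ B\sigma=x^\star(\theta)-d,\ y=\bar y,\ \xi=\bar\xi\}.$$

This set is nonempty because the range of $B$ is $\mathbb 1^\perp$. The distance to it is equivalent to $\|(\tilde x,\tilde y,\tilde\xi)\|$, with constants that depend only on $G$.

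For general $\xi$, the equations for $(x,y)$ are perturbed by a vector in $\mathbb 1^\perp\times\mathbb R^n$ of size $O(\|\tilde\xi\|)$. Lemma 6 therefore gives, for almost every $t$,

$$\tfrac{d}{dt}\sqrt{\mathcal V}\le-\rho\sqrt{\mathcal V}+C_2\|\tilde\xi\|,$$

where $C_2$ depends only on $G,m,\ell,\mu$. Since $\rho\le1/4$, integration yields

$$\sqrt{\mathcal V(t)}\le e^{-\rho t}\big(\sqrt{\mathcal V(0)}+4C_1C_2\|\tilde\xi(0)\|\big),$$

and (5) follows. ■

An exact flow needs at least one signal, since each optimal allocation depends on the loads of the other agents. Theorems 4 and 9 thus give the following characterization.

*Corollary 10:* Under Assumption 1, the least width $k^\star$ of a uniformly exponentially stable distributed flow for (1) satisfies

$$\max\{1,\chi\}\le k^\star\le O(\chi\log^2n+\log n),$$

with an absolute implied constant. On a tree, $k^\star\le3\chi+5$. If no agent is capped, $k^\star\le4$. If all agents are capped, $1/\chi$ is the Cheeger constant $\min_{0<|A|\le n/2}|\partial A|/|A|$.

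## V. An example: the 54-generator dispatch network

We apply the results to the case study of [1]. It has 54 generators with quadratic costs on a ring with the chords $(1,11)$, $(11,21)$, $(21,31)$, $(31,41)$, and $(41,51)$.

First impose only $x\ge0$, as in [1]. For every $b>0$, the original dynamics (3) fail to be globally exponentially stable. Indeed, $\dot y=x-\mathbf{prox}_{\mu g}(x+\mu y)$ implies $\mathbb 1^T\dot y\le b$. Starting from $(\bar x,\bar y-R\mathbb 1)$, the distance to the unique equilibrium takes time at least $nR/(2b)$ to halve.

Our construction repairs this with a single saturation. Here $a_i=p_i-p_0$, where $p_0=\min_jp_j$, and the Laplacian removes the common shift $p_0$ from the gradient. With exact gate values, the only change to (3) is

$$\frac{\min\{x_i+\mu y_i,0\}}\mu\quad\longrightarrow\quad\max\Big\{p_0-p_i,\ \frac{\min\{x_i+\mu y_i,0\}}\mu\Big\}.$$

Tracking $p_0$ along a spanning tree, as in (14), gives a uniformly exponentially stable flow of width four.

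Now give every generator a finite capacity. The set $A=\{1,\ldots,27\}$ has only the boundary links $(27,28)$, $(54,1)$, and $(21,31)$. By Theorem 4, every uniformly exponentially stable flow sends at least 27 signals over these links, so its width is at least nine. On a plain ring with an even number $n$ of capped generators, the width is at least $n/4$.

## VI. Concluding remarks

For time-invariant, globally Lipschitz dynamics, we have determined within a factor $O(\log^2n)$ the number of signals per link needed for uniform exponential stability in single-resource allocation with smooth, strongly convex costs. Nonnegativity constraints can be handled with four signals. With upper capacity limits, the number is governed by the cuts of the network. In particular, no flow whose width is bounded over all networks admits a Lyapunov, contraction, or integral quadratic constraint certificate that gives (5) from curvature and graph bounds alone.

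The lower bound does not exclude constants that depend on the data, nor discontinuous methods such as bisection on the price. A clocked iteration may also multiplex its signals, at the cost in rounds given in Remark 3. Our construction requires a spanning tree and a routing to be chosen in advance. It keeps the resource balance at all times but guarantees the local constraints only in the limit, and its constant $C$ may grow quickly with $n$.

Three questions remain open. First, we do not know whether the logarithmic factors in Corollary 10 are necessary. Second, the logarithmic growth of the halving time in Remark 1 may not be sharp. Third, the required width for problems with several coupled resources is unknown.
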